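# The Parameterized Complexity of Bounded Planning for Every Boolean Action Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäckström, Jonsson, Ordyniak and Szeider classified propositional planning, parameterized by plan length, under bounds on the numbers of preconditions and effects. We extend this classification to every Boolean action language, that is, every finite or infinite set of action types that is closed under dropping variables from an action. Explicit criteria place each language in one of five categories: polynomial-time solvable; NP-complete with a polynomial kernel; fixed-parameter tractable with no polynomial kernel unless coNP ⊆ NP/poly; W[1]-complete; and W[2]-complete. For domains with three or more values, we classify all such languages that do not distinguish between values.

## 1 Introduction

A planning instance consists of an initial state, a goal, and actions with preconditions and effects. Deciding whether the goal is reachable is PSPACE-complete, and much work has gone into locating easier fragments. Bylander [7] restricted the number and sign of preconditions and effects. Bäckström and Nebel [5] studied the four restrictions known as PUBS.

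Bäckström, Jonsson, Ordyniak and Szeider [4] took the plan length $k$ as the parameter. They determined the parameterized complexity, and the existence of polynomial kernels, for all PUBS classes and all bounds on the numbers of preconditions and effects. Under such bounds their only fixed-parameter tractable cases have no preconditions and at most two effects. Kronegger, Pfandler and Pichler [13] analysed combinations of nine numerical parameters in six settings, including planning without negative effects. Later work treats action costs [1] and exponential time bounds [3].

Each of these studies examines a chosen list of restrictions. For Boolean constraint satisfaction, in contrast, the theorems of Schaefer [18] and Marx [14] cover every finite set of constraint types. We prove a theorem of this kind for bounded planning.

### Our results

An action can use a Boolean variable in six ways. For $x\in\{0,1\}$ it can

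- *read* $x$, that is, require $x$ and leave it unchanged (role $r_x$);
- *write* $x$, with no precondition on that variable (role $w_x$);
- *change* the variable to $x$, requiring the value $1-x$ (role $c_x$).

The *type* of an action is the multiset of its roles, written as a product. Writes and changes are *effects*, and every type has at least one effect. A *Boolean language* is a set of types closed under deleting roles, as long as an effect remains. We write $\langle\cdots\rangle$ for the language generated by a list of types. In such a list, $e_x$ ranges over $w_x,c_x$, the letter $e$ over all four effects, and $\rho$ over all six roles, independently at each occurrence. A star ranges over all exponents.

| Row | Languages |
|---|---|
| 1 | $P_1=\langle c_0c_0,\ c_0c_1,\ c_1c_1,\ w_0,\ w_1\rangle$,  $P_2=\langle r_0^*e_1,\ w_1w_1\rangle$,  $P_3=\langle r_0e_1,\ e_1e_1\rangle$ |
| 2 | $K_1=\langle c_1^d,\ c_0c_1,\ w_0,\ w_1\rangle$,  $K_2=\langle r_0^*e_1,\ w_1^d\rangle$,  $K_3=\langle r_0^de_1^d\rangle$ |
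| 3 | $F_1=\langle c_1^d\rho,\ w_1w_1,\ r_0w_1,\ r_1w_1\rangle$,  $F_2=\langle r_0^*e_1,\ e_1^d\rangle$,  $F_3=\langle r_1r_0^de_1^d\rangle$,  $F_4=\langle ee\rangle$ |

*Table 1. A row **covers** a language if, possibly after exchanging 0 and 1, the language is contained in one entry of that row for some fixed $d\ge2$.*

**Theorem 1.** *Let $\Gamma$ be a Boolean language. Consider bounded planning with action types from $\Gamma$, parameterized by the length bound $k$, which is given in unary.*

1. *If row 1 covers $\Gamma$, the problem is in P.*
2. *Otherwise, if row 2 covers $\Gamma$, it is NP-complete and has a polynomial kernel.*
3. *Otherwise, if row 3 covers $\Gamma$, it is NP-complete, is solvable in time $k^{O(k)}n^{O(1)}$, and has no polynomial bi-kernel unless coNP ⊆ NP/poly.*
4. *Otherwise, if the number of writes per type is bounded, it is W[1]-complete.*
5. *Otherwise it is W[2]-complete.*

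Over a larger domain, the *shape* of an action records only how many variables it reads ($r$), writes ($w$) and changes ($c$). *Shape languages* are defined like Boolean languages.

**Theorem 2.** *Let $\Lambda$ be a shape language, and let the domain size be unrestricted or fixed to a number at least 3. Bounded planning with shapes from $\Lambda$ is in P if $\Lambda\subseteq\{w,c\}$. Otherwise, if $\Lambda\subseteq\{ww,w,c\}$, it is fixed-parameter tractable and has no polynomial bi-kernel unless coNP ⊆ NP/poly. In all other cases it is W[1]-complete if the number of writes per shape is bounded, and W[2]-complete if not.*

These theorems contain every parameterized entry of [4, Table 1]. They also give results that bounds on the numbers of preconditions and effects cannot express.

- There are four families of tractable Boolean languages. The family $F_1$ allows any fixed number of effects, together with preconditions and effects of both signs.
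- Two-effect actions that may test the variables they set are tractable over two values ($F_4$), but W[1]-complete over three.
- Some NP-complete cases have polynomial kernels. No such case occurs in [4].
- Over any domain, membership in W[1] needs only a bound on the number of writes. In [4], all effects are bounded.

Some individual hardness statements below, especially for delete-free actions, are routine or overlap with [4, 7, 13]. The contribution lies in the algorithms and in the proof that Table 1 is exhaustive.

### Outline

Sections 2 and 3 fix tools and notation. Sections 4 and 5 prove hardness and membership results. Section 6 gives the fixed-parameter algorithms and Section 7 the kernel bounds. Section 8 derives the two theorems, and Section 9 lists open questions.

## 2 Parameterized Complexity

We refer to [12] for the classes FPT, W[1] and W[2]. The input size is $n$. A *polynomial bi-kernel* is a polynomial-time map to an equivalent instance of size $k^{O(1)}$ of some problem. It is a *polynomial kernel* if the target is the original problem. Our reductions mostly start from two problems.

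> **Multicolored Clique**
> *Instance:* A graph whose vertices are partitioned into independent sets $N_1,\dots,N_\kappa$, with $\kappa\ge2$.
> *Parameter:* $\kappa$.
> *Question:* Is there a clique meeting every $N_i$?

> **Set Cover**
> *Instance:* A nonempty family $\mathcal S$ of subsets of $\{1,\dots,q\}$, with $q\ge2$, and a positive integer $h\le q$.
> *Parameter:* $q$.
> *Question:* Can $\{1,\dots,q\}$ be covered by at most $h$ members of $\mathcal S$?

Both are NP-complete, and the first is W[1]-complete [17]. Neither has a polynomial bi-kernel unless coNP ⊆ NP/poly. For the first this follows from [6] by taking disjoint unions, and for the second see [9].

Call a problem *clique-hard* or *cover-hard* if the respective problem reduces to it in polynomial time with polynomial growth of the parameter. Either property implies NP-hardness and the same bi-kernel lower bound. Clique-hardness also implies W[1]-hardness.

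**Proposition 1.**

(a) (Edmonds and Johnson [10]; see [19, Ch. 36].) *Integer linear programs with bounded variables are solvable in polynomial time if every column of the integer constraint matrix has $\ell_1$-norm at most 2.*

(b) (Alon, Yuster and Zwick [2].) *In time $2^{O(q)}|V|^{O(1)}$ one can list maps $V\to\{1,\dots,q\}$ such that every subset of $V$ of size at most $q$ is mapped injectively by one of them.*

(c) (Erdős and Rado [11]; see [12].) *Among more than $m!(p-1)^m$ distinct sets of size $m$, one can find in polynomial time $p$ sets that form a sunflower: they consist of a common core and pairwise disjoint petals.*

(d) ([12, Thm. 7.22].) *Model checking for existential first-order sentences, parameterized by their length, is in W[1].*

## 3 Planning Framework

An instance $\langle V,D,A,I,G\rangle$ has variables $V$, an explicitly listed finite domain $D$, actions $A$, an initial state $I\in D^V$, and a partial state $G$ as its goal. Each action $a$ has partial states $\mathrm{pre}(a)$ and $\mathrm{eff}(a)$. Undefined entries are written $\mathbf u$. The action is applicable in every state that agrees with $\mathrm{pre}(a)$, and it overwrites that state with the defined entries of $\mathrm{eff}(a)$. A *plan* is an action sequence that is executable from $I$ and ends in a state agreeing with $G$.

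> **$\Gamma$-Bounded Planning**
> *Instance:* A planning instance whose action types (or shapes) lie in $\Gamma$, and an integer $k$ in unary.
> *Parameter:* $k$.
> *Question:* Is there a plan with at most $k$ steps?

This problem is in NP. We attribute its complexity properties to $\Gamma$ itself.

An effect that repeats a precondition is erased, and actions without effects are discarded. An action *sets* the variables it writes or changes. It *mentions* these and the variables it reads. Its *arity* is the number of variables it mentions. For such a variable, $\mathrm{post}(a)[v]$ is $\mathrm{eff}(a)[v]$ if this is defined, and $\mathrm{pre}(a)[v]$ otherwise.

A *terminal* is a variable with $G[v]\notin\{\mathbf u,I[v]\}$, and $T$ denotes the set of terminals. If actions have at most $d$ effects, we may assume $|T|\le dk$, since otherwise the answer is no.

For finite sets of types, closure under deleting roles is no restriction. We can replace each action by $k$ copies and pad each copy to an allowed type with fresh variables that have no goal and suitable initial values. Thus a finite set has the same complexity as the language it generates.

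In a hypothesis, "$\Gamma$ contains $r_1e_1$" means that this holds for at least one reading of $e_1$. "$\Gamma$ contains $r_0^*e_1$" means that one reading works for all exponents.

## 4 Hardness Results

### 4.1 Shared variables

The reductions in [4, Thms. 2 and 3] make edges share the cost of their endpoints. We first isolate this mechanism.

An action $a$ *forces* an action $b$ if, for some variable $v$ and value $x$, the action $b$ is the only one setting $v$ to $x$, and

- $\mathrm{pre}(a)[v]=x\ne I[v]$, or
- $G[v]=x$ and $a$ sets $v$ to another value.

Every plan containing $a$ then contains $b$.

A *gadget* is an instance with exactly one terminal, mentioned by exactly one action, called the *root*. We require that some plan uses each action exactly once, and that every action is reached from the root by a chain of forcing steps.

A *port* of a gadget is a variable $p$ mentioned by exactly two actions, its *client* and its *service*. The service has arity one, and one of the following holds for some $x\neq I[p]$.

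- *Read port:* the client reads $p=x$, the service sets $p$ to $x$, and $G[p]=\mathbf u$.
- *Write port:* the client writes $p=x$, the service sets $p$ to $I[p]$, and $G[p]=I[p]$.

Fix a gadget with some designated ports, and let $m$ be the number of its actions other than their services. To *glue* copies of the gadget, identify some of their terminals with each other, and identify some copies of the same designated port, together with their services. A *selection* picks one copy at each terminal of the result.

**Lemma 1.** *The length of a shortest plan of a glued instance is the minimum, over all selections, of $m|T|+s$, where $s$ counts the distinct designated ports of the selected copies.*

*Proof.* In the gadget, a service can be reached only from its client and can force only its client. So no shortest forcing chain from the root leaves a service. All other forcing steps survive gluing. A plan contains a root at each terminal, and hence all actions of some selection.

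Conversely, fix a selection. First execute the services of its designated read ports. Then execute the plans of the selected copies, omitting designated services. Finish with the services of its designated write ports. This is a plan of length $m|T|+s$. ∎

**Lemma 2.** *A language that has a gadget with two ports is clique-hard.*

*Proof.* Take a copy of the gadget for every ordered pair $(u,v)$ of equal or adjacent vertices. If $u\in N_i$ and $v\in N_j$, name its terminal $t_{ij}$ and its ports $p_u$ and $p'_v$. Glue according to these names. If some $t_{ij}$ does not occur, there is no clique. Otherwise put $k=m\kappa^2+2\kappa$.

For each $i$, every selection uses some $p_u$ and some $p'_v$ with $u,v\in N_i$. It meets the budget precisely when it uses one of each. The copies at $t_{ii}$ then make the two vertices equal, and those at $t_{ij}$ make the chosen vertices adjacent. Conversely, a clique gives such a selection. ∎

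We next construct Boolean gadgets. An *$x$-gadget* is one whose terminal has goal $x$. Take an action $a$ with an effect $e_x$, and make the variable of that effect a terminal with goal $x$. Treat each other variable $v$ of $a$ in one of the following ways.

1. If $a$ sets $v$ to $y$, attach a $(1-y)$-gadget with terminal $v$, to be run after $a$. Put $I[v]=G[v]=1-y$.
2. If $a$ reads $v=y$, attach a $y$-gadget with terminal $v$, to be run before $a$. Put $I[v]=1-y$ and $G[v]=\mathbf u$.
3. Proceed as in rule 2, but also attach a $(1-y)$-gadget at $v$, to be run after $a$, and put $G[v]=1-y$.

The attached gadgets are otherwise disjoint. The result is an $x$-gadget with root $a$. Indeed, the stated order gives a plan, and $a$ forces the roots attached by rules 1 and 2. Under rule 3 the first attached root forces the second. Ports of attached gadgets remain ports. If $a$ reads or writes $v$, and rule 1 or 2 attaches a single action of arity one, then $v$ is a new port.

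Suppose that $\Gamma$ has effects of both values, so that it has one-action gadgets for both values. Call a value $x$ *rich* if $\Gamma$ has an $x$-gadget with a port. Call a role *productive* if it is a read, a write, or a change $c_y$ with $1-y$ rich.

**Lemma 3.** *Let $\Gamma$ be a Boolean language. For (b)–(d), assume that it has effects of both values.*

(a) *If $\Gamma$ contains $r_1e_1$, it has a gadget with a port. If it contains $r_1r_1e_1$, it is clique-hard.*

(b) *If $\Gamma$ contains $e_x\rho$ with $\rho$ productive, then $x$ is rich.*

(c) *If $\Gamma$ contains $e\rho\rho'$ with $\rho,\rho'$ productive, it is clique-hard.*

(d) *If both values are rich and some type contains a read, then $\Gamma$ is clique-hard.*

*Proof.* For (a), attach an action of type $e_1$ at each read. For (b) and (c), each productive role contributes a port by rule 1 or 2. For (d), take a root of type $r_ye$ and apply rule 3 with two gadgets that each have a port. Whenever two ports arise, Lemma 2 applies. ∎

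### 4.2 Actions consisting of changes

To *raise* a variable is to change it from 0 to 1. To *lower* it is to change it from 1 to 0.

**Lemma 4.** *A Boolean language containing $c_0c_0$ and at least one of $c_0c_1c_1$ and $c_1^3$ is clique-hard. So is the shape language $\langle cc\rangle$ over three values.*

*Proof.* We build an *emitter* for variables $z_1,\dots,z_\kappa$. It has private variables $y_i$, and possibly $y_i'$, all with initial and goal value 0. Roles on private variables whose index is out of range are omitted.

- With $c_0c_1c_1$, use $y_1,\dots,y_{\kappa-1}$. For $1\le i\le\kappa$, action $b_i$ lowers $y_{i-1}$ and raises $y_i,z_i$. Execute these in order.
- With $c_1^3$ and $c_0c_0$, use $y_i,y_i'$ for $1\le i<\kappa$. For $1\le i\le\kappa$, action $b_i$ raises $y'_{i-1},y_i,z_i$. For $1\le i<\kappa$, action $b_i'$ lowers $y_i,y_i'$. Execute all $b_i$ and then all $b_i'$.
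- With three values, use $y_1,\dots,y_\kappa$. For $1\le i\le\kappa+1$, action $b_i$ changes $y_{i-1}$ from 2 to 0 and raises $y_i$. For $1\le i\le\kappa$, action $b_i'$ changes $y_i$ from 1 to 2 and raises $z_i$. Execute $b_1,b_1',\dots,b_\kappa',b_{\kappa+1}$.

Each execution raises every $z_i$ once and restores the private variables. In any plan, the actions that mention a given private variable occur equally often. Hence all $m=O(\kappa)$ actions of an emitter occur equally often.

For each $v\in N_i$, take an emitter for $t_i$ and the variables $x_{v,j}$ with $j\ne i$. For each edge $uv$ with $v\in N_i$ and $u\in N_j$, add an action lowering $x_{v,j}$ and $x_{u,i}$. All variables start at 0. The goal is 1 on the $t_i$ and 0 elsewhere. Put $k=m\kappa+\binom\kappa2$.

A clique gives a plan of length $k$: run its emitters and then its edge actions. Conversely, a plan raises each $t_i$ exactly once, so it uses the emitter of exactly one $v_i\in N_i$. The action that lowers $x_{v_i,j}$ requires $x_{u,i}=1$ for a neighbor $u\in N_j$ of $v_i$. Thus $u=v_j$, and the $v_i$ form a clique. ∎

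### 4.3 Actions with positive effects

In this subsection all variables start at 0. The intended plans set each variable at most once, so they work for either reading of $e_1$.

**Lemma 5.** *A Boolean language is clique-hard if it contains (a) $c_1^*$, or (b) $r_0^*e_1$ and at least one of $r_0e_1e_1$ and $r_1e_1$.*

*Proof.* (a) Introduce a variable for each pair of nonadjacent vertices in different parts. The action for $v\in N_i$ raises a terminal $t_i$ and the variables of all such pairs containing $v$. The goal is 1 on all $t_i$. Plans of length $\kappa$ are exactly the orderings of multicolored cliques.

(b) Let $L=\kappa+\binom\kappa2$. Use terminals $t_1,\dots,t_L$ and a variable $x_v$ without goal for each vertex $v$. Number the pairs of parts from $\kappa+1$ to $L$. For each edge $uv$ in pair number $l$, a *checking action* sets $t_l$. It reads $t_{l+1}=0$ if $l<L$, and reads $x_z=0$ for every vertex $z\ne u,v$ of the two parts.

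For each $v\in N_i$ we also provide a way to set $t_i$. With $r_0e_1e_1$, one action sets $t_i,x_v$ and reads $t_{i+1}=0$. With $r_1e_1$, one action sets $x_v$ and reads $t_{\kappa+1}=0$, and another sets $t_i$ and reads $x_v=1$. Put $k=L+\kappa$.

A clique gives a plan by setting the terminals in increasing order. Conversely, in any plan and for each $i$, some $x_{v_i}$ with $v_i\in N_i$ is set before $t_{\kappa+1}$, and hence before every checking action. The checking action for $N_i,N_j$ must therefore belong to the edge $v_iv_j$. ∎

**Lemma 6.** *A Boolean language is NP-hard if it contains (a) $e_1e_1e_1$, (b) $r_0e_1e_1$, or (c) both $r_0r_0e_1$ and $c_1e_1$.*

*Proof.* In all three reductions, every variable has goal 1.

(a) Reduce from Exact Cover by 3-Sets, with a variable for each element, an action for each set, and $k=|V|/3$.

(b) Reduce from Directed Hamiltonian $s$–$t$ Path on $m$ vertices, with no loops, no arcs into $s$ and no arcs out of $t$. Use variables $\mathrm{in}_v$ for $v\ne s$ and $\mathrm{out}_u$ for $u\ne t$. The action for the arc $(u,v)$ sets $\mathrm{out}_u,\mathrm{in}_v$ and, if $v\ne t$, reads $\mathrm{out}_v=0$. Put $k=m-1$.

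A Hamiltonian path, taken in order, is a plan. A plan of length at most $k$ sets every variable exactly once, so its arcs form an $s$–$t$ path and disjoint cycles that together cover all vertices. The arc entering a vertex must precede the arc leaving it. Hence there are no cycles.

(c) We encode a conjunction of $m\geq1$ formulas in disjunctive normal form over $g$ propositional variables. For each propositional variable $x$ use $z_x,t_x,t_{\neg x}$, and for the $j$th formula use $y_j$.

Each literal $\lambda$ on $x$ has two actions. The *late* action raises $z_x$ and sets $t_\lambda$. The *early* action sets $t_\lambda$ and reads $y_1=0$. Each term of formula $j$ has an action that sets $y_j$, reads $y_{j+1}=0$ if $j<m$, and reads $t_\lambda=0$ for every literal $\lambda$ of the term. Put $k=2g+m$.

Given a satisfying assignment, execute the early actions of the false literals, then one true term of each formula in order, and then the late actions of the true literals.

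Conversely, a plan contains exactly one late action for each $x$. Declare its literal true. The variable of each false literal is then set before $y_1$, and hence before all term actions. So each formula has a term consisting of true literals.

For 3-SAT every term is one literal, and no action has more than two reads. ∎

## 5 Membership Results

### 5.1 Membership in W[1]

The following argument verifies a solution by counting, as Cesati [8] did for Perfect Code.

**Theorem 3.** *For every fixed $b$, bounded planning over arbitrary domains with at most $b$ writes per action is in W[1].*

*Proof.* Replace each action by at most $|D|^b$ copies that specify the previous values of its written variables. Now every mentioned variable has a precondition. Add an empty action for padding, and regard the goal as a final action $a_{k+1}$ with precondition $G$.

Let $p_a,q_a,s_0\in\{0,1\}^{V\times D}$ be the indicator vectors of $\mathrm{pre}(a)$, $\mathrm{post}(a)$ and $I$. If $a_1,\dots,a_{i-1}$ is executable, the resulting state has vector $s=s_0+\sum_{j<i}(q_{a_j}-p_{a_j})$. The action $a_i$ is applicable exactly when $p_{a_i}\cdot s=p_{a_i}\cdot p_{a_i}$. By induction, $a_1,\dots,a_k$ is a plan if and only if
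$$\sum_{j<i}M(a_j,a_i)=R(a_i)\qquad(1\le i\le k+1),$$
where $M(a,a')=p_{a'}\cdot(q_a-p_a)$ and $R(a)=p_a\cdot(p_a-s_0)$.

Build a structure on the actions and the integers of absolute value at most $k|V|$. Give it the graphs of $M$, $R$ and addition, and unary relations for the ordinary actions, the goal action and zero. This takes polynomial time. An existential sentence depending only on $k$ guesses the actions, the summands and the partial sums, and checks the equations. Apply Proposition 1(d). ∎

### 5.2 Polynomial-time cases

Consider first an instance over $P_1$ or $K_1$. A write of arity one is useful only when it alters the state, so we replace it by a change. All roles are now changes. For a multiset $Y$ of actions, let $\delta(Y)[v]$ be the number of raises of $v$ in $Y$ minus the number of lowerings. The next lemma says that the state equation of Petri nets (see [15]) is exact for these languages.

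**Lemma 7.** *Over $P_1$ or $K_1$, if $s$ and $s+\delta(Y)$ are both states, then some submultiset of $Y$ can be ordered so as to lead from $s$ to $s+\delta(Y)$.*

*Proof.* By induction on $|Y|$, it suffices to find an action of $Y$ applicable in $s$ when $\delta(Y)\ne0$. Call a role *enabled* if its precondition holds in $s$. On each variable $v$, the enabled roles of $Y$ outnumber the disabled ones by $|\delta(Y)[v]|$. So some action has more enabled than disabled roles. If all arities in $Y$ are at most two, this action is applicable.

Otherwise the language is $K_1$, and $Y$ contains an action $g$ that only raises variables. Suppose that no action of $Y$ with a role $c_0$ is applicable. Let $O$ be the set of variables with value 1. Every enabled role on $O$ belongs to an action of type $c_0c_1$ whose other role is disabled, and thus also lies on $O$. These actions already supply as many disabled roles on $O$ as there are enabled ones. Hence $g$ has no role on $O$, and $g$ is applicable. ∎

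Next consider instances whose only roles are $r_0,w_1,c_1$. We *normalize* them as follows.

- If $I[v]=1$ and $G[v]=0$, reject.
- If $I[v]=1$ otherwise, delete the actions requiring $v=0$ and then delete $v$.
- If $I[v]=G[v]=0$, delete the actions setting $v$ and then delete $v$.

Now all variables start at 0, and only terminals have goals. Every subsequence of an executable sequence is executable. Consequently, each step of a shortest plan sets a terminal that no other step sets.

Suppose also that the language lies in $F_2$, which includes $P_2,P_3,K_2$. Call an action a *single* if it has one effect. The other actions have no reads. Call $U\subseteq T$ *schedulable* if some executable sequence of $|U|$ singles sets exactly $U$.

**Lemma 8.** *A solvable normalized instance over $F_2$ has a shortest plan that first schedules a set $U\subseteq T$, and then uses only non-singles that do not mention $U$. Schedulability is inherited by subsets and is decidable in polynomial time.*

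*Proof.* In a shortest plan, the singles set terminals that no other step sets. The non-singles of the plan therefore do not mention these terminals, and the singles can be moved to the front in their original order.

Deleting steps shows that subsets of schedulable sets are schedulable. If $U\neq\emptyset$ is schedulable, then its last single reads no variable of $U$. For any $t\in U$ that has such a single, $U$ is schedulable if and only if $U\setminus\{t\}$ is. This gives a greedy test. ∎

**Theorem 4.** *Bounded planning over each of $P_1,P_2,P_3$ is in P.*

*Proof.* For $P_1$, Lemma 7 reduces the problem to minimizing $|Y|$ subject to $I+\delta(Y)$ being a goal state, with multiplicities at most $k$. Each multiplicity occurs in at most two constraints, with coefficients $\pm1$. Proposition 1(a) applies.

For $P_2$, and more generally for $K_2$, let $W$ be the set of terminals set by some non-single. Non-singles have no preconditions. Thus in Lemma 8, a single for a terminal of $W$ can be replaced by a non-single at the end of the plan. This gives:

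$(*)$ There is a plan of length at most $k$ if and only if $T\setminus W$ is schedulable and $W$ can be covered by at most $k-|T\setminus W|$ non-singles.

Over $P_2$, the covering problem falls under Proposition 1(a).

For $P_3$, form a digraph on $T$ with an arc $t\to t'$ whenever a single for $t$ reads $t'$. Call $t$ *free* if it has a single that reads no terminal. A *trap* is a strongly connected component with no outgoing arc and no free terminal.

A set $U$ is schedulable exactly when it contains no trap. Indeed, the last terminal of a trap cannot be set by a single. If $U$ contains no trap, each of its members has a path to a terminal that is free or outside $U$. We can then schedule $U$ by decreasing distance to those terminals.

Use 0/1 variables $y_a$ for non-singles, $u_t$ for terminals and $\gamma_v$ for all planning variables. Minimize $\sum y_a+\sum u_t$ subject to
$$\sum_{a\text{ changes }v}y_a=\gamma_v,\qquad \gamma_t+u_t+\sum_{a\text{ writes }t}y_a\ge1,\qquad \sum_{t\in C}u_t\le|C|-1$$
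for all variables $v$, terminals $t$ and traps $C$. Proposition 1(a) applies, and the plan of Lemma 8 gives a feasible solution whose value is its length.

Conversely, take an optimal solution. The set $U=\{t:u_t=1\}$ is schedulable, and by optimality no chosen non-single mentions it. Each variable is changed by at most one chosen action. Require $a$ to precede $a'$ whenever $a$ changes a variable that $a'$ writes. An action on a cycle of this relation would have both its variables set by other actions of the cycle, and could be dropped. So the relation is acyclic. Scheduling $U$ and then executing the chosen actions in topological order gives a plan. ∎

## 6 Fixed-Parameter Tractability

This section proves the following result.

**Theorem 5.** *For fixed $d$, bounded planning is solvable in time $k^{O(k)}n^{O(1)}$ over each of $F_1,\dots,F_4$. The same holds over arbitrary domains for the shapes $\{ww,w,c\}$.*

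The case $F_2$ reduces to $F_3$. Following Lemma 8, try each of the at most $2^{dk}$ schedulable sets $U$. Delete the singles, the actions mentioning $U$, and $U$ itself, and solve the rest with bound $k-|U|$. In the remaining cases the arity is at most a constant $\Delta$.

### 6.1 The structure of shortest plans

Let $\omega=\langle a_1,\dots,a_\ell\rangle$ be a shortest plan. A *slot* is a pair $(i,v)$ such that $a_i$ mentions $v$. A *link* joins two consecutive slots $(i,v),(j,v)$ of the same variable, where $i<j$, if $\mathrm{post}(a_i)[v]\ne I[v]$. The links partition the slots into paths, which we call *episodes*. Just before an episode, its variable has its initial value.

For $F_3$ alone we use different links. Each slot that reads $v=1$, where $I[v]=0$, is linked to one earlier slot setting $v$, and there are no other links.

The *link graph* is the multigraph on $\{1,\dots,\ell\}$ with an edge $ij$ for each link between slots at positions $i$ and $j$. A *pseudoforest* is a multigraph in which no component has more edges than vertices.

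**Lemma 9.** *For $F_1$, $F_3$, $F_4$ and $\{ww,w,c\}$, the link graph of a shortest plan is a pseudoforest.*

*Proof.* In the first three cases below we assign each link to one of its ends so that each position receives at most one link.

*Case $F_3$.* Assign each link to its later end. An action has at most one role $r_1$.

*Case $F_1$.* Call a slot *rising* if its variable actually goes from 0 to 1 there. Every step of $\omega$ alters the state. Inspection of the types of $F_1$ now shows that each position has at most one non-rising slot.

Within an episode, the value can change only at the first and last slots, and in opposite directions. So an episode has at most one rising slot. Root the episode at this slot, or anywhere if there is none. Assign each link to its end farther from the root. Only non-rising slots receive links, and each receives at most one.

*Case $\{ww,w,c\}$.* All changes of $v$ that precede its last write could be deleted together. So on each variable the writes precede the changes. Also, each writing step is the last to write one of its variables, or it could be deleted.

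Assign a link to its later slot if that slot is a change, and to its earlier slot otherwise. In the second case the earlier slot is a write that is not the last on its variable. Each position receives at most one link.

*Case $F_4$.* An episode is *closed* if it ends with the initial value, and *open* otherwise. We mark positions, starting with none. Call an episode of $v$ *settled* if its marked slots, run from $I[v]$, meet their preconditions and end with a suitable value. This value must be $I[v]$ for a closed episode, and must agree with the goal for an open one.

An unsettled episode can be settled permanently by marking one more position. To see this, assume by symmetry that $I[v]=0$, and recall that there are no reads.

- An episode consisting of one $w_0$ slot is always settled.
- In an open episode all slots set $v$ to 1, and only the first can be a change. It is unsettled only if $v$ is a terminal and no slot is marked. Any nonempty set of marks settles it.
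- Any other closed episode consists of such slots followed by a last slot that sets $v$ to 0. It is settled if nothing is marked. It is also settled whenever the last slot and some earlier slot are both marked. If it is unsettled, one more mark achieves the latter condition.

Repeat this until all episodes are settled. The marked subsequence is then a plan, so all positions are marked. Each episode has caused at most one mark, at one of its own slots. Hence a component of the link graph with $p$ positions contains $g\ge p$ episodes. It has at most $2p$ slots, and therefore at most $2p-g\le p$ links. ∎

### 6.2 The algorithm

Links record which variables must coincide. Color-coding [2] prevents harmful further coincidences, as in the algorithm of Papadimitriou and Yannakakis [16] for acyclic queries with inequalities.

Fix a coloring $\chi:V\to\{1,\dots,\Delta k\}$, and consider only actions whose variables have distinct colors. The *signature* of an action $b$ lists, for each variable $v$ that it mentions:

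1. the color $\chi(v)$, and $v$ itself if $v$ is a terminal;
2. whether $\mathrm{pre}(b)[v]$ is undefined, equal to $I[v]$, or another value;
3. whether $\mathrm{post}(b)[v]=I[v]$;
4. whether $G[v]\in\{\mathbf u,\mathrm{post}(b)[v]\}$.

A *pattern* consists of a sequence of $\ell\le k$ signatures and a set of triples $(i,j,\gamma)$, where $i<j$ and $\gamma$ is a color, such that the edges $ij$ form a pseudoforest. A *realization* is a sequence $b_1,\dots,b_\ell$ with these signatures that satisfies the following for each triple: $b_i$ and $b_j$ mention the same variable $v$ of color $\gamma$, and $\mathrm{pre}(b_j)[v]\in\{\mathbf u,\mathrm{post}(b_i)[v]\}$.

Suppose that the shortest plan $\omega$ has length at most $k$ and that $\chi$ is injective on the variables it mentions. By Lemma 9, its signatures and links define a pattern, which $\omega$ realizes.

**Lemma 10.** *Every realization $b_1,\dots,b_\ell$ of this pattern is a plan.*

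*Proof.* First leave $F_3$ aside. Fix a color $\gamma$ and go through the positions $j$ that mention it. We show by induction that the precondition of $b_j$ on this color holds, and that after step $j$ all variables of color $\gamma$ not mentioned by $b_j$ have their initial values.

Suppose that $j$ is the first such position, or that the previous one left its variable at the initial value. Then all variables of color $\gamma$ have their initial values. By item 3, the variable of color $\gamma$ in $\omega$ also has its initial value at this point. By item 2, the precondition of $b_j$ on this color is undefined or initial, so it holds. Otherwise the previous position is linked to $j$. Both then mention the same variable, and the link guarantees the precondition. In either case the invariant is kept.

At the end, the last-mentioned variable of each color agrees with the goal by item 4. By item 1, every terminal is such a variable. All remaining variables are nonterminals with their initial values, so they agree with the goal too.

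Over $F_3$, a variable that has left its initial value never changes again. Suppose that $b_j$ requires an initial value on color $\gamma$. Then so does $a_j$, and no earlier step of $\omega$ leaves a non-initial value on this color. By item 3 no earlier $b_i$ does, so the precondition holds. If $b_j$ requires a non-initial value, then $a_j$ reads a non-initial value, and the corresponding link supplies the value to $b_j$.

Finally, every non-initial value produced in $\omega$ is permanent and thus agrees with the goal. By items 3 and 4, the same holds in the realization. By items 1 and 3, every terminal receives such a value. ∎

*Proof of Theorem 5.* Try all colorings from Proposition 1(b) with $q=\Delta k$, and all patterns. There are $k^{O(1)}$ signatures and at most $k$ triples per pattern, so there are $k^{O(k)}$ patterns.

Finding a realization is a binary constraint problem with domain $A$ on a pseudoforest. It takes polynomial time: in each component, try all values for one vertex of its cycle, if there is one, and use dynamic programming on the remaining forest.

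For each coloring and realizable pattern, compute one realization and accept if it is a plan. Acceptance is always correct. If a plan of length at most $k$ exists, Lemma 10 guarantees acceptance. ∎

## 7 Kernel Bounds

### 7.1 Upper bounds

**Theorem 6.** *For fixed $d$, each of $K_1,K_2,K_3$ has a polynomial bi-kernel whose target problem is in NP.*

*Proof.* For $K_2$, use $(*)$ from the proof of Theorem 4. We have $|W|\le dk$, and the non-singles cover only $k^{O(1)}$ different subsets of $W$.

For $K_3$ we use the standard sunflower method (see [12]). We allow action weights in $\{1,\dots,k\}$ and ask for a plan of weight at most $k$. Normalize the instance, and view each action as a set of at most $2d$ pairs (variable, role). Group the actions by weight, arity and roles on $T$, and remove duplicates within groups. There are $k^{O(1)}$ groups.

While Proposition 1(c) finds a sunflower with $6dk+2$ members in a group, delete one member $a$. To see that this is safe, take a minimum-weight plan, of weight at most $k$, that contains $a$. It uses $a$ once and mentions at most $2dk$ variables. Each variable has three possible roles and so meets at most three petals. Hence the petal of some other member $a'$ avoids all variables of the plan.

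All roles on terminals lie in the core. Dropping the petal of $a$ therefore preserves the plan. Adding the petal of $a'$ preserves it too, because those variables have value 0, have no goal, and are otherwise unused. So $a'$ can replace $a$. In the end $k^{O(1)}$ actions remain, and we delete all unmentioned nonterminals.

We reduce $K_1$ to this weighted problem. As in Section 5.2, assume that all roles are changes. Call an action a *generator* if it only raises variables. For nonempty $Z\subseteq V$ with $|Z|\le d$, let $\mathrm{cost}(Z)$ be the least size of a multiset $Y$ with at most one generator occurrence such that $I+\delta(Y)$ is the state obtained from $I$ by flipping $Z$. Costs up to $k$ are computable in polynomial time: try each generator, or none, and apply Proposition 1(a). Call $Z$ *admissible* if its cost is at most $k$ and it contains no $v$ with $G[v]=I[v]$.

We claim that a plan of length at most $k$ exists if and only if $T$ is covered by pairwise disjoint admissible sets of total cost at most $k$. Given such sets, add their multisets and apply Lemma 7.

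Conversely, let $Y$ be the multiset of a plan. Form a multidigraph on $V$, a new node $\bot$, and one node for each generator occurrence. An action that lowers $u$ and raises $v$ gives an arc $u\to v$. An action that only lowers $u$ gives $u\to\bot$. A generator node has arcs to the variables it raises. At each $v\in V$, indegree minus outdegree equals $\delta(Y)[v]\in\{-1,0,1\}$.

Decompose the arcs into cycles and paths, each path going from a node with excess outdegree to a node with excess indegree. Every variable with $\delta(Y)[v]\ne0$ is an end of exactly one path, and no other variable is an end. Put the paths from a common generator node into one group, and every other path into a group of its own. Each group uses at most one generator and flips exactly the variables at its ends, of which there are at most $d$. The nonempty sets of such variables are disjoint, are admissible, cover $T$, and have total cost at most $|Y|$. This proves the claim.

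Now let all variables start at 0, with goal 1 on $T$ and no other goal. For each admissible $Z$, create an action of weight $\mathrm{cost}(Z)$ that raises all of $Z$. By the claim, this weighted instance over $K_3$ is equivalent to the original one. ∎

### 7.2 Lower bounds

**Lemma 11.** *A Boolean language is cover-hard if (a) it has a gadget with a port, (b) it contains $c_0c_1c_1$, or (c) it contains $r_0^*e_1$ and $c_1e_1$.*

*Proof.* We may assume that every element lies in some set.

(a) Glue one copy of the gadget for each pair $(i,S)$ with $i\in S\in\mathcal S$, using terminal $t_i$ and port $p_S$. Apply Lemma 1 with $k=mq+h$.

(b) Use terminals $t_1,\dots,t_q$, initially 0. Give each set $S$ variables $y_{S,1},\dots,y_{S,q-1}$ with initial and goal value 0. For $1\le i\le q$, *step $i$ of $S$* lowers $y_{S,i-1}$ if $i>1$ and raises $y_{S,i}$ if $i<q$. If $i\in S$, the step has a second version that also raises $t_i$. Put $k=hq$.

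A cover gives a plan by running the steps of its sets in order, raising each terminal once. In any plan, the $q$ steps of a set occur equally often, counting both versions. So a plan of length at most $k$ uses at most $h$ sets, and these form a cover.

(c) A cover by at most $h$ sets exists exactly when
$$\bigwedge_{i=1}^q\Big(\bigvee_{j=1}^h x_{ij}\Big)\ \wedge\ \bigwedge_{j=1}^h\Big(\bigvee_{S\in\mathcal S}\ \bigwedge_{i\notin S}\neg x_{ij}\Big)$$
is satisfiable. The construction of Lemma 6(c) turns this formula into a planning instance with $k=2qh+q+h$. ∎

## 8 Summary of Results

We now combine the preceding sections.

*Proof of Theorem 1.* If the number of writes is unbounded, no row covers $\Gamma$, and $\Gamma$ contains $w_0^*$ or $w_1^*$. Planning is W[2]-hard when all actions only write the value 1 [4, proof of Thm. 1], and bounded planning is always in W[2] [4, Thm. 4]. This gives item 5. From now on, assume that the number of writes is bounded.

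The upper bounds in items 1–4 follow from Theorems 3–6. In item 2, NP-hardness lets us reduce the target of the bi-kernel back to $\Gamma$-Bounded Planning in polynomial time, which yields a kernel. For the lower bounds it suffices to show that $\Gamma$ has one of the following properties:

- (I) row 1 covers it;
- (II) row 2 covers it and it is NP-hard;
- (III) row 3 covers it and it is cover-hard;
- (IV) it is clique-hard.

Suppose that (IV) fails. By Lemma 5(a) and symmetry, the number of changes per type is bounded. So the number of effects is bounded.

**Case A: all effects have the same value**, say 1. By Lemma 3(a), no type has two roles $r_1$.

*A1: the arity is unbounded.* Then $\Gamma$ contains $r_0^*e_1$. Lemma 5(b) excludes $r_1e_1$ and $r_0e_1e_1$, so $\Gamma\subseteq F_2$. If $\Gamma$ contains $c_1e_1$, Lemma 11(c) gives (III). Otherwise $\Gamma\subseteq K_2$. Then either $\Gamma$ contains $w_1^3$ and Lemma 6(a) gives (II), or $\Gamma\subseteq P_2$.

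*A2: the arity is bounded.* Then $\Gamma\subseteq F_3$. If $\Gamma$ contains $r_1e_1$, Lemmas 3(a) and 11(a) give (III). Otherwise $\Gamma\subseteq K_3$. If Lemma 6 applies, we have (II). If it does not, every type has the form $r_0^je_1$ or $e_1e_1$, and $\Gamma$ lacks $c_1e_1$ or lacks $r_0r_0e_1$. Accordingly, $\Gamma\subseteq P_2$ or $\Gamma\subseteq P_3$.

**Case B: effects of both values occur.**

*B1: both values are rich.* All roles are productive. By Lemma 3(c) and (d), the arity is at most two and there are no reads. So $\Gamma\subseteq F_4$, and Lemma 11(a) gives (III).

*B2: exactly one value is rich*, say 1. All roles except $c_1$ are productive. Consider a type with at least two productive roles. It contains no $c_1$, by Lemma 3(c). It contains no $e_0$, by Lemma 3(b). It therefore contains $w_1$, and it has arity two by Lemma 3(c). So it is $w_1w_1$, $r_0w_1$ or $r_1w_1$. Every other type has at most one role different from $c_1$. Thus $\Gamma\subseteq F_1$, and Lemma 11(a) gives (III).

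*B3: neither value is rich.* By Lemma 3(b), every type of arity at least two consists of changes. If all arities are at most two, then $\Gamma\subseteq P_1$. Otherwise, by symmetry, $\Gamma$ contains $c_0c_1c_1$ or $c_1^3$. Lemma 4 excludes $c_0c_0$, so $\Gamma\subseteq F_1$. If $\Gamma$ contains $c_0c_1c_1$, Lemma 11(b) gives (III). If not, then $\Gamma\subseteq K_1$ and $\Gamma$ contains $c_1^3$, so Lemma 6(a) gives (II). ∎

*Proof of Theorem 2.* Lower bounds carry over to larger domains by adding unused values. If the number of writes is unbounded, the problem is W[2]-complete as above. Otherwise it is in W[1] by Theorem 3.

If $\Lambda\subseteq\{w,c\}$, the variables are independent, and we solve one shortest-path problem for each. If $ww\in\Lambda\subseteq\{ww,w,c\}$, Theorem 5 gives the algorithm. The kernel lower bound follows from Theorem 1 applied to $\langle w_0w_1\rangle$.

Every other shape language contains $rw$, $rc$, $www$, $cc$ or $wc$. In the first three cases, Lemma 3(b)–(d) shows that the Boolean types of that shape generate a clique-hard language. For $cc$, use Lemma 4.

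For $wc$, take variables $y,t,p_1,p_2$, all initially 0. The goal is 1 on $t$ and 0 elsewhere. Three actions change $y$ along $0\to1$, $1\to2$ and $2\to0$, and they write 1 to $t$, $p_1$ and $p_2$, respectively. Two services write 0 to $p_1$ and to $p_2$. In this order the five actions form a plan. The first action forces the third, the third forces the second, and these two force the services. This is a gadget with two ports, so Lemma 2 applies. ∎

## 9 Discussion

Three questions remain open.

First, Theorem 2 does not treat languages over three or more values that restrict which values are read or set. For each fixed domain, our arguments still show that such a language is W[2]-complete if its number of writes is unbounded, and is in W[1] otherwise. We do not know which of them are fixed-parameter tractable.

Second, post-uniqueness, the restriction P of the PUBS classes, concerns the whole action set and cannot be expressed by a language. Imposing it makes every language fixed-parameter tractable [4, Thm. 6]. It would be interesting to know which languages then become polynomial-time solvable or acquire polynomial kernels.

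Third, the algorithm of Section 6 enumerates $k^{O(k)}$ patterns. We have not determined for which languages of row 3 a running time of $2^{O(k)}n^{O(1)}$ is possible.
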